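# LOCAL CONVERGENCE OF ANDERSON ACCELERATION: A SHORT PROOF AND THE LIMITS OF SEMI-SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits a theorem of Mai and Johansson, which asserts that Anderson acceleration with bounded weights converges locally, at an explicit linear rate, for every strongly semi-smooth contraction. The theorem cannot be proved at full strength, because it is false. Its error bound fails in one dimension for every memory length. With memory one, the method can even cycle arbitrarily close to the fixed point. We prove the same bound, with the same constant and rate, when semi-smoothness is replaced by differentiability at the fixed point alone, or when the generalized Jacobian there has small diameter. This covers every contraction satisfying the inequality on which the original argument rests. The proof consists of one identity and one induction.

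***Index Terms*—** Anderson acceleration, local convergence, semi-smoothness, projected gradient descent, counterexample

## 1. INTRODUCTION

Anderson acceleration (AA) [1] speeds up a fixed-point iteration by mixing several recent function values. Its basic local guarantee is due to Toth and Kelley [2]. For a contraction with a Lipschitz derivative, and with bounded mixing weights, AA attains every linear rate above the contraction factor. Chen and Kelley [3] showed that a continuous derivative is enough.

Constrained optimization leads to mappings that are not differentiable. Mai and Johansson [4, Theorem 1] stated that the guarantee of [2] persists for strongly semi-smooth mappings, with an indication of the argument but no detailed proof. Later results use other hypotheses. The same authors [5] treat proximal gradient mappings that are differentiable at the fixed point, and this pointwise condition is also used for globalized variants of AA in [6, 7]. The work in [8] permits a non-smooth term with a small Lipschitz constant, while [9] derives local smoothness from an active manifold.

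We show that the statement in [4] is false, so some change of hypothesis is unavoidable. We then give a short proof of its conclusion under a corrected hypothesis. Convergence under hypotheses of this kind is known [5–8]. What we add is the simpler argument and the counterexamples. The simplification comes from running the induction on the *linearized* residual, so that the mapping never has to be estimated at a newly formed point.

## 2. NONLINEAR ACCELERATION

Let $g:\mathbb R^n\to\mathbb R^n$ have a fixed point $x^\star$, and write $r(x)=g(x)-x$ and $r_i=r(x_i)$. Vectors carry a Euclidean norm and matrices the induced norm. Algorithm 1 is the method studied in [4], with each weight indexed by the iterate it multiplies. Its first step is $x_1=g(x_0)$.

> **Algorithm 1** Anderson Acceleration
>
> **Input:** $x_0$ and an integer $m\ge1$
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. $I_k\leftarrow\{\max(0,k-m),\dots,k\}$
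> 2. choose $\alpha^k$ minimizing $\|\sum_{i\in I_k}\alpha_ir_i\|$ subject to $\sum_{i\in I_k}\alpha_i=1$
> 3. $x_{k+1}\leftarrow\sum_{i\in I_k}\alpha_i^kg(x_i)$

Putting all the weight on $r_k$ is feasible in Step 2, so

$$\Big\|\sum_{i\in I_k}\alpha_i^kr_i\Big\|\le\|r_k\|.\tag{1}$$

If $g$ is affine with linear part $G$, then $r_{k+1}=G\sum_i\alpha_i^kr_i$, because $G$ commutes with $I-G$. Hence $\|r_{k+1}\|\le\|G\|\,\|r_k\|$, as observed in [2].

The nonlinear analysis in [2] perturbs this identity and inducts on $\|r_k\|$. It must show that $x_{k+1}$ stays where the linearization is accurate, linearize there, and absorb the resulting error into the bound on $\|r_{k+1}\|$. The recent argument in [7] also tracks $\|r_k\|$. It compares $g(x_{k+1})$ with the value of $g$ at the auxiliary point $\sum_i\alpha_i^kx_i$, which in turn has to be localized and linearized. We keep the commutation idea and the geometric induction of [2], but need none of these extra steps.

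## 3. ACCELERATION UNDER CONSTRAINTS

The application in [4] is to minimize a $\mu$-strongly convex, $L$-smooth function $f:\mathbb R^n\to\mathbb R$ over a nonempty closed convex set $\mathcal C$. For $0<\gamma\le2/(\mu+L)$, let $T(x)=x-\gamma\nabla f(x)$. With $d=\nabla f(x)-\nabla f(z)$, we have [10, Theorem 2.1.12]

$$(\mu+L)\langle d,x-z\rangle\ge\mu L\|x-z\|^2+\|d\|^2.$$

Expanding $\|x-z-\gamma d\|^2$ then shows that $T$ is Lipschitz with constant

$$\rho=\sqrt{1-2\gamma\mu L/(\mu+L)}.\tag{2}$$

The idea of [4] is to apply AA to $g=T\circ\Pi_{\mathcal C}$, where $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$, and to project the resulting iterates. If $x^\star$ is the minimizer and $y^\star=T(x^\star)$, the optimality condition reads $\Pi_{\mathcal C}(y^\star)=x^\star$. Thus $g$ is a $\rho$-contraction with fixed point $y^\star$. It need not be differentiable, which is the reason for seeking a non-smooth theory.

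## 4. CONVERGENCE GUARANTEE

Let $F(x)=x-g(x)$ be Lipschitz near $x^\star$. Its Clarke Jacobian $\partial F(x)$ is the convex hull of all limits of $F'(z_j)$, where $z_j\to x$ through points of differentiability [11].

**Definition 1.** *$F$ is strongly semi-smooth at $x^\star$ if it is directionally differentiable there and*

$$\sup_{J\in\partial F(x^\star+h)}\|F(x^\star+h)-F(x^\star)-Jh\|=O(\|h\|^2)\quad\text{as }h\to0.$$

The hypotheses of [4] are the following.

**Assumption 1.**

*i) On a ball around $x^\star$, $g$ is Lipschitz with constant $\rho\in(0,1)$.*

*ii) $F$ is strongly semi-smooth at $x^\star$, and $\partial F(x^\star)$ contains no singular matrix.*

*iii) The weights of the run satisfy $\sum_{i\in I_k}|\alpha_i^k|\le M_\alpha$ for all $k$.*

Theorem 1 of [4] claims that under Assumption 1, for each $\tilde\rho\in(\rho,1)$ and all $x_0$ close enough to $x^\star$,

$$\|x_k-x^\star\|\le\frac{1+\rho}{1-\rho}\,\tilde\rho^{\,k}\|x_0-x^\star\|\quad\text{for all }k\ge0.\tag{3}$$

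The justification offered is that the proof in [2] needs only an estimate

$$\|F(x^\star+h)-J^\star h\|=O(\|h\|^2)\tag{4}$$

with a fixed matrix $J^\star$; see [4, (12)]. However, Definition 1 lets the matrix depend on $h$, and it does not imply (4). The difference matters because AA combines values of $g$ from several points, which may lie on different sides of a kink. Section 5 shows that the claim itself fails.

What suffices for (3) is a single matrix that approximates $g$ near $x^\star$ with small relative error. That error need not tend to zero.

**Theorem 1.** *Let $0\le\rho<\tilde\rho<1$ and $M_\alpha\ge1$, and set*

$$\varepsilon=\frac{(1-\rho)(\tilde\rho-\rho)\tilde\rho^{\,m}}{M_\alpha+\rho}.\tag{5}$$

*Suppose that there are $\delta>0$ and a matrix $G$ with $\|G\|\le\rho$ such that*

$$\|g(x^\star+h)-x^\star-Gh\|\le\varepsilon\|h\|\quad\text{whenever }\|h\|\le\delta.\tag{6}$$

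*Then (3) holds for every run of AA that satisfies Assumption 1-iii) and $\|x_0-x^\star\|\le\frac{1-\rho}{1+\rho}\delta$.*

*Proof.* Translate so that $x^\star=0$. Put $A=I-G$ and $e_i=g(x_i)-Gx_i$. Then

$$r_i=e_i-Ax_i\qquad\text{and}\qquad Ag(x_i)=e_i-Gr_i.$$

Summing the second relation with the weights $\alpha_i^k$ gives

$$Ax_{k+1}=\sum_{i\in I_k}\alpha_i^ke_i-G\sum_{i\in I_k}\alpha_i^kr_i.$$

By (1) and the first relation,

$$\|Ax_{k+1}\|\le\rho\|Ax_k\|+(M_\alpha+\rho)\max_{i\in I_k}\|e_i\|.\tag{7}$$

We show by induction that $\|Ax_i\|\le\tilde\rho^{\,i}\|Ax_0\|$, which is trivial for $i=0$. Suppose it holds for all $i\le k$. Since $(1-\rho)\|x\|\le\|Ax\|\le(1+\rho)\|x\|$ for every $x$, these indices satisfy

$$\|x_i\|\le\frac{\tilde\rho^{\,i}\|Ax_0\|}{1-\rho}\le\frac{1+\rho}{1-\rho}\,\tilde\rho^{\,i}\|x_0\|\le\delta.\tag{8}$$

Each $i\in I_k$ has $i+m\ge k$, so (5), (6) and (8) give

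$$(M_\alpha+\rho)\|e_i\|\le(\tilde\rho-\rho)\tilde\rho^{\,k}\|Ax_0\|.$$

Now (7) yields $\|Ax_{k+1}\|\le\tilde\rho^{\,k+1}\|Ax_0\|$. This completes the induction, so (8) holds for all $i$, and it contains (3). ∎

**Corollary 1.** *Let Assumptions 1-i) and 1-iii) hold, and let $\rho<\tilde\rho<1$. Then (3) holds for all $x_0$ close enough to $x^\star$ in each of the following cases:*

*a) $g$ is differentiable at $x^\star$, as it is whenever (4) holds;*

*b) Assumption 1-ii) holds and the diameter of $\partial F(x^\star)$ is less than the number $\varepsilon$ in (5).*

*Proof.* In case a), take $G=g'(x^\star)$. Assumption 1-i) gives $\|G\|\le\rho$, and (6) holds for small $\delta$ by the definition of the derivative.

In case b), take any $J^\star\in\partial F(x^\star)$ and $G=I-J^\star$. Near $x^\star$ we have $\|g'\|\le\rho$ wherever $g'$ exists. This bound survives limits and convex combinations, so $\|G\|\le\rho$. For $J\in\partial F(x^\star+h)$, Definition 1 gives

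$$g(x^\star+h)-x^\star-Gh=J^\star h-F(x^\star+h)=(J^\star-J)h+O(\|h\|^2).$$

The Clarke Jacobian is upper semicontinuous [11, Proposition 2.6.2]: the distance from $J$ to $\partial F(x^\star)$ tends to zero as $h\to0$, uniformly in $J$. Hence $\|J^\star-J\|\le\operatorname{diam}\partial F(x^\star)+o(1)$, and (6) holds for small $\delta$. ∎

For constrained problems, we obtain a corrected form of [4, Proposition 3].

**Proposition 1.** *In the setting of Section 3, let $\rho$ be given by (2) and let $\rho<\tilde\rho<1$. Suppose that $\nabla f$ is differentiable at $x^\star$ and $\Pi_{\mathcal C}$ is differentiable at $y^\star$. Let $y_1,y_2,\dots$ be a run of AA for $T\circ\Pi_{\mathcal C}$ that starts at $y_1=T(x_0)$ and satisfies Assumption 1-iii). If $x_0$ is close enough to $x^\star$, then the feasible points $x_k=\Pi_{\mathcal C}(y_k)$, $k\ge1$, satisfy (3).*

*Proof.* By the chain rule, the $\rho$-contraction $T\circ\Pi_{\mathcal C}$ is differentiable at $y^\star$. Theorem 1 therefore applies, with $G$ equal to its derivative. Since the projection is nonexpansive,

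$$\|x_k-x^\star\|\le\|y_k-y^\star\|\le\frac{1+\rho}{1-\rho}\,\tilde\rho^{\,k-1}\|y_1-y^\star\|$$

whenever $y_1$ is close enough to $y^\star$. It remains to note that $\|y_1-y^\star\|\le\rho\|x_0-x^\star\|$. ∎

**Remark 1.** *The proof of Theorem 1 uses the least-squares problem only through (1), and it is valid in any normed space. In the differentiable case it keeps the constant $(1+\rho)/(1-\rho)$ of [2, 4], whereas [5, Theorem 1] has $(3+\rho)/(1-\rho)$.*

## 5. COUNTEREXAMPLES

We now give two mappings for which Assumption 1 holds and (3) fails. Both are positively homogeneous, that is, $g(sx)=sg(x)$ for $s\ge0$. Multiplying a run of AA by $s>0$ then gives another run with the same weights. A single bad run therefore yields bad runs arbitrarily close to $x^\star=0$.

**Proposition 2.** *Every positively homogeneous contraction $g$ satisfies Assumptions 1-i) and 1-ii) at $x^\star=0$.*

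*Proof.* Only ii) needs an argument. By homogeneity, the directional derivative of $F$ at $0$ along $h$ is $F(h)$. Differentiating $F(sh)=sF(h)$ at $s=1$ gives $F'(h)h=F(h)$ wherever $F'(h)$ exists. Passing to limits and convex combinations gives $Jh=F(h)$ for all $h$ and all $J\in\partial F(h)$. So the remainder in Definition 1 is zero. Finally, each $J\in\partial F(0)$ has $\|I-J\|\le\rho<1$ and is invertible. ∎

**Failure of the bound for every memory length.** Let $m\ge1$ be arbitrary, and take

$$g(x)=-|x|/10\ \text{ on }\mathbb R,\qquad\rho=1/10,\qquad\tilde\rho=1/9.$$

From $x_0=s>0$ we get $x_1=-s/10$, $r_0=-11s/10$ and $r_1=9s/100$. The unique optimal weights are $(9/119,\,110/119)$, which cancel the two residuals. Hence $x_2=-2s/119$, and

$$|x_2|=\frac{2s}{119}>\frac{11s}{729}=\frac{1+\rho}{1-\rho}\,\tilde\rho^{\,2}|x_0|.$$

It remains to check Assumption 1-iii). The weights $(-20/99,\,119/99)$ on $x_1,x_2$ cancel their residuals and give $x_3=0$. From then on it is optimal to put all the weight on the newest iterate, so $M_\alpha=2$ works. For $m\ge2$ these later minimizers are not unique, but the violation occurs before any choice is made. Thus [4, Theorem 1] is false for every $m\ge1$.

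The same example refutes [4, Proposition 3], which claims (3) in the setting of Section 3 whenever $\Pi_{\mathcal C}$ is strongly semi-smooth. Take $\mathcal C=\mathbb R$, $f(x)=x^2/2+x|x|/20$, $\mu=9/10$, $L=11/10$ and $\gamma=1$. Then $T\circ\Pi_{\mathcal C}=g$, and (2) gives $\rho=1/10$.

**Failure of convergence.** One might hope to save the theorem with a larger constant or a slower rate. The next result excludes this.

**Theorem 2.** *There is a piecewise linear, positively homogeneous contraction of the Euclidean plane with the following property. From starting points arbitrarily close to the fixed point, AA with $m=1$ enters a cycle of period four. Along these runs the optimal weights are unique, and Assumption 1 holds with $M_\alpha=10$.*

*Proof.* We use coordinates in which the inner product is

$$\langle(t,u),(t',u')\rangle=tt'+Nuu',\qquad N=\frac{379\cdot569}{189}\in(1141,1142).$$

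The isometry $(t,u)\mapsto(t,\sqrt N u)$ carries the example to the standard plane. Define

$$B=\frac5{1161}\begin{pmatrix}228&570\\-1&191\end{pmatrix},\qquad 
g(t,u)=\frac5{1161}\begin{pmatrix}228|t|+570|u|\\ \operatorname{sgn}(u)\max\{191|u|-|t|,\,0\}\end{pmatrix}.$$

*Contraction.* We have

$$\begin{aligned}&232^2(t^2+Nu^2)-(228t+570u)^2-N(191u-t)^2\\&\qquad=(1840-N)t^2+2(191N-129960)tu+(17343N-324900)u^2.\end{aligned}$$

The diagonal entries of this quadratic form exceed $600$ and $1.9\cdot10^7$, and its off-diagonal entry lies between $0$ and $9\cdot10^4$. It is therefore positive definite, so $\|B\|\le\rho:=1160/1161$.

The mapping $g$ is continuous, and it is linear on each of finitely many sectors. On each sector its matrix is $DBD'$, where $D$ and $D'$ are diagonal with entries in $\{0,\pm1\}$. These matrices have norm at most $\rho$, so $g$ is $\rho$-Lipschitz and Proposition 2 applies.

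*The cycle.* The reflection $S(t,u)=(t,-u)$ is an isometry that commutes with $g$. Consider the following two points of the convex cone $\{0\le t\le191u\}$, on which $g=B$.

| $x$ | $g(x)$ | $r(x)$ |
|---|---|---|
| $p=(13946,\,304)$ | $(14440,\,190)$ | $(494,\,-114)$ |
| $q=(14325,\,75)$ | $(14250,\,0)$ | $(-75,\,-75)$ |

For two distinct residuals, the optimal weights are unique. They are characterized by the combined residual being orthogonal to the difference of the two.

Suppose the last two iterates are $(p,q)$. The weights $(-8/5,\,13/5)$ give the combined residual $-\frac15(13\cdot379,\,63)$. It is orthogonal to $r(p)-r(q)=(569,-39)$, because $63\cdot39=13\cdot189$. The next iterate is thus

$$-\tfrac85\,g(p)+\tfrac{13}5\,g(q)=(13946,\,-304)=Sp.$$

Suppose the last two iterates are $(q,Sp)$. The weights $(23/38,\,15/38)$ give the combined residual $\frac{15}{38}(379,-1)$. It is orthogonal to $r(Sp)-r(q)=(569,189)$. The next iterate is thus

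$$\tfrac{23}{38}\,g(q)+\tfrac{15}{38}\,g(Sp)=(14325,\,-75)=Sq.$$

By reflection, $(Sp,Sq)$ is followed by $p$, and $(Sq,p)$ is followed by $q$.

*Initialization.* Take $x_0=(15p+23q)/38$. Since $g$ is linear on the segment from $p$ to $q$,

$$x_1=g(x_0)=\frac{15g(p)+23g(q)}{38}=q.$$

For the same reason, the weights $(-304/75,\,379/75)$ on $(x_0,x_1)$ give the same combined residual and the same new point as the weights $(-8/5,\,13/5)$ on $(p,q)$. They are optimal, since $r_0-r_1=\frac{15}{38}(r(p)-r(q))$. The run is therefore

$$x_0,\ q,\ Sp,\ Sq,\ p,\ q,\ Sp,\ Sq,\ p,\ \dots$$

Every weight vector has $\ell_1$-norm at most $683/75<10$. Scaling the run by any $s>0$ finishes the proof. ∎

**Remark 2.** *The four-step pattern is borrowed from scalar cycles of the secant method [12] and of AA [5, 13], which disprove global convergence. We add a coordinate to make the mapping homogeneous, so that the cycle occurs at every scale. A fairly large $\rho$ is necessary, since AA with $m=1$ converges for every global contraction with $\rho<(3+2\sqrt5)/11$ [13, Theorem 1]. For $m\ge2$, a scalar example of Lerman and Zhang [14], described in [13], diverges from arbitrarily close starting points for certain choices among the minimizing weights. In Theorem 2 the weights are unique and bounded.*

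## 6. CONCLUSIONS

Contractivity, strong semi-smoothness and bounded weights do not ensure local convergence of Anderson acceleration. The bound claimed in [4] fails for every memory length, and convergence itself fails for memory one. The bound does hold when one linear map approximates $g$ well enough near the fixed point, and in particular when $g$ is differentiable there. In that setting it follows from a single induction on $\|(I-G)(x_k-x^\star)\|$.

## 7. REFERENCES

[1] Donald G. Anderson, "Iterative procedures for nonlinear integral equations," *Journal of the ACM*, vol. 12, no. 4, pp. 547–560, 1965.

[2] Alex Toth and C. T. Kelley, "Convergence analysis for Anderson acceleration," *SIAM Journal on Numerical Analysis*, vol. 53, no. 2, pp. 805–819, 2015.

[3] Xiaojun Chen and C. T. Kelley, "Convergence of the EDIIS algorithm for nonlinear equations," *SIAM Journal on Scientific Computing*, vol. 41, no. 1, pp. A365–A379, 2019.

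[4] Vien V. Mai and Mikael Johansson, "Nonlinear acceleration of constrained optimization algorithms," in *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2019.

[5] Vien V. Mai and Mikael Johansson, "Anderson acceleration of proximal gradient methods," in *International Conference on Machine Learning*, 2020, pp. 6620–6629; arXiv:1910.08590.

[6] Wenqing Ouyang, Jiong Tao, Andre Milzarek, and Bailin Deng, "Nonmonotone globalization for Anderson acceleration via adaptive regularization," *arXiv preprint arXiv:2006.02559*, 2020.

[7] Wei Bian and Zekai Li, "A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems," *arXiv preprint arXiv:2609.28950*, 2026.

[8] Wei Bian, Xiaojun Chen, and C. T. Kelley, "Anderson acceleration for a class of nonsmooth fixed-point problems," *SIAM Journal on Scientific Computing*, vol. 43, no. 5, pp. S1–S20, 2021.

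[9] Kexin Li, Luwei Bai, Xiao Wang, and Hao Wang, "Anderson acceleration in nonsmooth problems: Local convergence via active manifold identification," *arXiv preprint arXiv:2410.09420*, 2024.

[10] Yurii Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Springer, 2004.

[11] Frank H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, 1990.

[12] Oleg Burdakov, Yu-Hong Dai, and Na Huang, "Stabilized Barzilai–Borwein method," *Journal of Computational Mathematics*, vol. 37, no. 6, pp. 916–936, 2019.

[13] Thanin Quartz, Jun Liu, and Hans De Sterck, "On the global convergence of Anderson acceleration," *arXiv preprint arXiv:2612.02735*, 2026.

[14] Gilad Lerman and Teng Zhang, "When windowed Anderson acceleration converges faster," *arXiv preprint arXiv:2610.30073*, 2026.
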